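# From Width to Frequency: Training-Time Laws for Neural Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Saratchandran, Ramasinghe and Lucey state convergence guarantees for sine, sinc and Gaussian neural fields whose width is polynomial in the number $N$ of samples and whose frequency $\omega$ is fixed. We show that in fixed input dimension these guarantees cannot be improved to polynomial training time, and we determine how $\omega$ must grow instead.

Let the inputs be any $N$ points of the sphere $S^d$ and put $K=N^{1/d}$. All layers are trained from a standard Gaussian initialization by full-batch gradient descent with a stable learning rate. For two-layer fields of width at least $\log N$, training stalls on a subspace of signals of dimension at least $0.99N$, unless the width or the number of steps exceeds $e^{cE}$. Here $E=K\log(1+K/\omega^2)$ for sine and sinc, and $E=K/\omega$ for the Gaussian. The exponent is optimal: for separated inputs and $1\le\omega\le K$, width and time $N^Ce^{CE}$ suffice under LeCun's initialization and under the one those authors propose.

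For sine fields of fixed depth $L$ with narrow inner layers and separated inputs, polynomial-time training begins at $\omega=K^{1/(L-1)+o(1)}$. For deep Gaussian fields with narrow inner layers, the proposed initialization and a last hidden layer of width at least $N^2$, no frequency $\omega\ge1$ gives polynomial cost on all signals.

## 1. Introduction

A neural field stores a signal, such as an image or a shape, in a network that takes coordinates as input [6, 18]. The input dimension is small and fixed, so additional samples are necessarily packed more closely. Among $N$ samples in dimension $d$, neighbours are about $N^{-1/d}$ apart, and the data can carry frequencies of order $K=N^{1/d}$.

Saratchandran, Ramasinghe and Lucey [1] ask how such a network must grow with $N$ for gradient descent to reach a global minimum. They hold the frequency of the activation fixed and enlarge the last hidden layer. Under LeCun's initialization their widths are $N^{3/2}$ for shallow networks and $N^{5/2}$ for deep ones. A smaller output variance, their *Initialization 1*, lowers these to $N$ and $N^2$.

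We ask whether results of this form can come with a polynomial bound on the number of steps. They cannot, at any polynomial width. It is well known that the tangent kernel of such a network is badly conditioned, but this does not settle the question. At polynomial width, the usual kernel approximation is not available over exponentially long times, and the network might move its weights and create the frequencies it lacks.

We rule this out with a confinement inequality. While the network is almost uncorrelated with the signal, $T$ steps move its parameters by at most about $\sqrt{\log T}$ times the initial norm of the output layer. The resulting lower bounds match upper bounds from the kernel regime, up to constants in the exponent for shallow fields. Our contributions are as follows.

1. We determine the worst-case cost of training shallow fields on separated inputs. Polynomial cost requires $\omega=\Omega(K/\sqrt{\log N})$ for sine and sinc, and $\omega=\Omega(K/\log N)$ for the Gaussian. Both orders are attained.
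2. For fields of fixed depth $L$ with narrow inner layers, we prove that $\omega^{L-1}\ge K^{1-o(1)}$ is necessary. For sine this exponent is sharp.
3. Under Initialization 1 we obtain three further results: width lower bounds of arbitrarily high polynomial degree for efficient training, the exact time exponent of deep sine fields, and a lower bound for deep Gaussian fields at every frequency $\omega\ge1$.

## 2. Related Work

Convergence proofs for overparameterized networks, including [1, 2, 3], rest on a lower bound for the least singular value of a feature or Jacobian matrix. Our upper bounds follow this method and use the path-length argument of [3]. The work [4] shows that logarithmic depth makes the kernel well conditioned for normalized activations. Thm. 4.5 shows that this order of depth is necessary in our setting when $\omega$ is fixed.

The slow learning of high frequencies was documented in [5]. For neural fields it has been studied through the tangent kernel [6, 7] and through the harmonics generated by depth [8]. The rapid eigenvalue decay of smooth kernels is classical [9], as are lower bounds for Gaussian Gram matrices on separated points [10]. These are statements about a fixed kernel or about representation.

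Outside the kernel regime, [11] proves polynomial lower bounds on training time from the sublinear growth of the parameters. The work [12] bounds the time that a two-layer ReLU network needs for a high frequency, assuming that the output weights stay bounded. In [13], online SGD on the correlation loss is shown to need superpolynomial time for periodic targets as the input dimension grows. ReLU networks can also converge to spurious stationary points [14]. For the activations of [1], we know of no earlier superpolynomial lower bound in fixed dimension at polynomial width with all layers trained.

Our confinement inequality adapts a time-weighted energy estimate for convex gradient flows [15]. A related $\sqrt{\log\kappa}$ path-length bound for quadratics of condition number $\kappa$ appears in [16]. In our argument, linearity of the output layer replaces convexity.

## 3. Notation

The dimension $d\ge1$ is fixed. As in [1], the inputs $X=(x_1,\dots,x_N)$ have unit norm, so $x_i\in S^d\subset\mathbb R^{d+1}$. We put $K=N^{1/d}$. We call $X$ *separated* if $\|x_i\pm x_j\|\ge b/K$ for all $i\ne j$, where $b>0$ is fixed. Only the upper bounds assume separation.

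A field of depth $L$ is given by
$$h_0=x,\qquad h_l=\phi(W_lh_{l-1}+b_l)\quad(1\le l\le L-1),\qquad f_\theta(x)=a\cdot(h_{L-1},1).$$
The vector $a$ contains the output weights and the output bias. The widths are $n_0=d+1$, $n_1=\dots=n_{L-2}=m$ and $n_{L-1}=n$. **Throughout, $m=N^{o(1)}$ and $n\ge\log N$.** The activation $\phi(u)$ is one of
$$\sin(\omega u),\qquad \frac{\sin(\omega u)}{\omega u},\qquad e^{-\omega^2u^2/2},$$
where $\omega\ge1$ may depend on $N$. For the Gaussian, our $\omega$ is the reciprocal of the one in [1].

Biases start at zero and weights start as independent centred Gaussians.

- *LeCun's initialization* uses variance $1/n_{l-1}$ in layer $l$.
- *Initialization 1* changes the output variance to $2/n^{3/2}$.
- A *standard initialization* uses any variance at most $2/n_{l-1}$. This includes the previous two and the Xavier and Kaiming normal schemes.

We identify functions with their values on $X$ and write $\langle f,y\rangle=\frac1N\sum_if(x_i)y_i$ and $\|y\|_N^2=\langle y,y\rangle$. Other norms are Euclidean or operator norms. The loss is $\mathcal L(\theta)=\frac12\|f_\theta-y\|_N^2$.

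All parameters follow $\theta_{t+1}=\theta_t-\eta g_t$, where $g_t=\nabla\mathcal L(\theta_t)$ and $0<\eta\le1$. A run is *stable* if each of its steps satisfies
$$\mathcal L(\theta_t-\eta'g_t)\le\mathcal L(\theta_t)-\tfrac{\eta'}2\|g_t\|^2\qquad\text{for all }0\le\eta'\le\eta.\tag{3.1}$$
This holds under the usual small-step condition that $\eta\|\nabla^2\mathcal L\|\le1$ along the path.

We write w.h.p. for probability $1-o(1)$ over the initialization as $N\to\infty$. Positive constants $c,C$ may depend on $d$, $b$ and any quantity declared fixed.

## 4. Theoretical Scaling Laws

**Definition 4.1.** Training *stalls for $T$ steps* on $y$ if every stable run has $\mathcal L(\theta_t)\ge0.99\cdot\frac12\|y\|_N^2$ for all $t\le T$.

- A field is *$T$-hard* on $X$ if there is a non-random subspace $V\subset\mathbb R^N$ with $\dim V\ge0.99N$ such that, w.h.p., training stalls for $T$ steps on every $y\in V$ with $\frac12\le\|y\|_N\le1$.
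- A field is *$T$-easy* on $X$ if there is a learning rate such that, w.h.p., for every $y$ with $\|y\|_N\le1$ the run is stable and $\mathcal L(\theta_t)\le2N^2e^{-t/T}$ for all $t$.

A stalled network improves on the zero function by at most 1%. The subspace $V$ always contains a signal in $[-1,1]^N$ with at least 99% of its entries equal to $\pm1$, namely any vertex of $V\cap[-1,1]^N$.

For distinct inputs and $n\ge N$ the global minimum is zero. Indeed, the inner layers can be chosen injective on $X$, and $N$ neurons with a continuous non-polynomial activation interpolate any $N$ distinct points [17, Thm. 5.1].

All our laws are expressed through
$$E(K,\omega)=\begin{cases}K\log(1+K/\omega^2)&\text{for sine and sinc},\\ K/\omega&\text{for the Gaussian},\end{cases}\qquad E_L=E\!\left(\frac K{\omega^{L-2}},\,\omega\right).$$
We write $E=E_2$. Full proofs are in the supplementary material below.

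### 4.1. A time law for shallow networks

**Theorem 4.2.** *Let $L=2$, with any of the three activations and any standard initialization. There is $c>0$ such that, for every $X$, every $\omega\ge1$ and every $n\le e^{cE}$, the field is $e^{cE}$-hard on $X$.*

**Theorem 4.3.** *Let $L=2$, with any of the three activations and either LeCun's initialization or Initialization 1. There is $C$ such that, for separated $X$, $1\le\omega\le K$ and $n\ge N^Ce^{CE}$, the field is $N^Ce^{CE}$-easy on $X$.*

**Remark 4.4.** In the setting of thm. 4.3, polynomial width and time suffice for all signals exactly when $E=O(\log N)$. This means $\omega=\Omega(K/\sqrt{\log N})$ for sine and sinc, and $\omega=\Omega(K/\log N)$ for the Gaussian. The threshold depends on the activation and is the same for both initializations.

### 4.2. A time law for deep networks

**Theorem 4.5.** *Take any $X$, any of the three activations and any standard initialization.*

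1. *Fix $L\ge3$ and $\varepsilon>0$, and let $T=\exp\big(N^{-\varepsilon}(K/\omega^{L-1})^{2/L}\big)$. For every $n\le T$ the field is $T$-hard on $X$.*
2. *Fix $\omega$ and $A>0$. There is $c>0$ such that the field is $N^A$-hard on $X$ whenever $3\le L\le c\log N$ and $n\le N^A$.*

**Theorem 4.6.** *Fix $L\ge3$ and $\varepsilon>0$. Take the sine activation with $1\le\omega\le K$, inner width $m\ge100\log N$, and either LeCun's initialization or Initialization 1. There is $C$ such that, with $T=N^C\exp(N^\varepsilon E_L)$, the field is $T$-easy on every separated $X$ for all $n\ge T$.*

**Remark 4.7.** For sine, $E_L\le(K/\omega^{L-1})^2$. Take $\omega=K^\alpha$ in the setting of thm. 4.6. The cost is polynomial if $\alpha>1/(L-1)$, and at least $\exp(N^c)$ if $\alpha<1/(L-1)$.

### 4.3. The method of proof

We first sketch the mechanism for gradient flow with $y=0$. Since $f_\theta$ is linear in $a$, we have $\frac d{dt}\|a\|^2=-4\mathcal L$. Also $\frac d{dt}\mathcal L=-\|\dot\theta\|^2$. Integration by parts gives
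$$\int_0^Tt\|\dot\theta\|^2\,dt\le\int_0^T\mathcal L\,dt\le\tfrac14\|a_0\|^2 .$$
By Cauchy–Schwarz, the path between times $1$ and $T$ has length at most $\frac12\|a_0\|\sqrt{\log T}$. No width or singular value enters. Lemma A.1 proves a version for discrete steps and for signals almost orthogonal to every nearby network.

A sine neuron can therefore reach frequency only $O(\omega\sqrt{\log T})$ in $T$ steps. This is also the largest frequency among $T$ freshly drawn neurons, which explains why width and time enter thm. 4.2 in the same way. While all frequencies stay below $cK$, the network is exponentially close to a polynomial of degree less than $c'K$. Such polynomials span at most 1% of $\mathbb R^N$, and we take $V$ to be their orthogonal complement.

The argument of [1] uses the estimate $\sigma_0\ge\Omega(\sqrt n)$ for the least singular value of the initial feature matrix. For fixed $d$ and $\omega$, our proof gives $\sigma_0\le e^{-cK}$ w.h.p. whenever $N\le n\le e^{cK}$. In fixed dimension, the constant in that estimate must therefore depend on $N$.

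### 4.4. The effect of a smaller output variance

The confinement radius is proportional to $\|a_0\|$, which is of order $n^{-1/4}$ under Initialization 1. This gives stronger lower bounds.

**Theorem 4.8.** *Let $L=2$, with the sine or sinc activation and Initialization 1. There is $c>0$ such that the field is $\exp(c\min\{K,\sqrt N\})$-hard on every $X$ whenever*
$$N\le n\le\exp\big(c\min\{K,\,K^2/\omega^2\}\big).$$

**Remark 4.9.** Let $X$ be separated and $\omega=K/\sqrt{A\log N}$ with $A$ large. Every width between $N$ and $N^{cA}$ stalls for a stretched-exponential time. By thm. 4.3, every width above $N^{CA}$ trains in polynomially many steps. The constants $c,C$ do not depend on $A$. So the width needed for efficient training is $N^{\Theta(A)}$, a polynomial of arbitrarily high degree.

**Theorem 4.10.** *Fix $L\ge3$ and $\varepsilon>0$. Take any of the three activations and Initialization 1, and let $T=\exp(N^{-\varepsilon}E_L)$. For $N^2\le n\le T$ the field is $T$-hard on every $X$.*

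For sine this matches thm. 4.6, up to the factors $N^{\pm\varepsilon}$ in the exponent and a polynomial prefactor. Each narrow layer divides the effective resolution $K$ by $\omega$. Gaussian fields behave differently.

**Theorem 4.11.** *Fix $L\ge3$. Take the Gaussian activation and Initialization 1, and let $T=\exp(K^{1/(L+1)})$ and $N^2\le n\le T$. For every $X$ and every $\omega\ge1$ there is $y\in[-1,1]^N$, with $N^{1-o(1)}$ entries equal to $\pm1$, on which training stalls for $T$ steps w.h.p.*

## 5. Applications to Neural Fields

A grid of $K^d$ pixels $p\in[0,1]^d$, normalized to $(p,1)/\|(p,1)\|$, is separated. For shallow fields, thms. 4.2 and 4.3 give the following values of $\log(\text{width}\times\text{steps})$ needed to fit every signal to a fixed small error.

| Frequency $\omega$ | Sine, sinc | Gaussian |
|---|---|---|
| constant | $\Theta(K\log K)$ | $\Theta(K)$ |
| $K^\alpha$, $\frac12\le\alpha<1$ | $\Theta(K^{2-2\alpha})$ | $\Theta(K^{1-\alpha})$ |
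| $K/\log N$ | $\Theta(\log^2N)$ | $O(\log N)$ |
| $K/\sqrt{\log N}$ | $O(\log N)$ | $O(\log N)$ |

The hard signals can be very simple. On an even number of equally spaced points of the circle, the stripes $y_i=(-1)^i$ are orthogonal to all polynomials of degree less than $N/2$. They lie in the subspace used for sine and sinc in thm. 4.2. At fixed frequency and polynomial width they need $\exp(\Omega(N\log N))$ steps.

## 6. Conclusion

In fixed dimension, polynomial width does not make stable gradient descent efficient for a neural field of fixed depth and frequency. We identified the frequency required by shallow sine, sinc and Gaussian fields, and by deep sine fields with narrow inner layers. Replacing LeCun's initialization by Initialization 1 leaves these thresholds unchanged.

## 7. Limitations

Our lower bounds concern finite time and do not exclude convergence as $t\to\infty$. They cover a large subspace of high-frequency signals, but not signals with a substantial low-frequency part. They do not cover mini-batches, Adam, unstable learning rates or inner layers of polynomial width. The deep upper bound is proved only for sine. Under LeCun's initialization we locate the deep threshold, but our bounds on the time below it do not match. We report no experiments.

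# Supplementary Material

We take $N$ large throughout. Let $\mathcal B(R)$ be the closed ball of radius $R$ about $\theta_0$ in parameter space.

## A. Proofs of the lower bounds

### A.1. Confinement

**Lemma A.1.** *Suppose that $|\langle f_\theta,y\rangle|\le\delta$ on $\mathcal B(R)$, that $T\ge1$, and that*
$$(1+\log T)\big(\|a_0\|^2+6\delta T\big)<R^2 .$$
*Then every stable run has $\theta_t\in\mathcal B(R)$ and $\mathcal L(\theta_t)\ge\frac12\|y\|_N^2-\delta$ for all $t\le T$.*

*Proof.* The loss bound follows from $\theta_t\in\mathcal B(R)$ by expanding the square.

Suppose that $J\le T$ is the first index with $\|\theta_J-\theta_0\|\ge R$. Shorten the last step so that equality holds. The step sizes $\eta_0,\dots,\eta_{J-1}$ are then non-increasing, and (3.1) applies to each. For $t\le J$ put
$$e_t=\mathcal L(\theta_t)-\tfrac12\|y\|_N^2+\delta=\tfrac12\|f_{\theta_t}\|_N^2-\langle f_{\theta_t},y\rangle+\delta\ge0 .$$
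By (3.1), the step lengths $\ell_t=\eta_t\|g_t\|$ satisfy
$$\ell_t^2\le2\eta_t(e_t-e_{t+1})\le2\eta_te_t .$$

Since $f_\theta$ is linear in $a$,
$$a_t\cdot\nabla_a\mathcal L(\theta_t)=\|f_{\theta_t}\|_N^2-\langle f_{\theta_t},y\rangle\ge2e_t-3\delta .$$
Hence
$$\|a_{t+1}\|^2\le\|a_t\|^2-2\eta_t(2e_t-3\delta)+\ell_t^2\le\|a_t\|^2-2\eta_te_t+6\delta ,$$
and summing gives $2\sum_{t<J}\eta_te_t\le\|a_0\|^2+6\delta T$.

Let $S_t=\eta_0+\dots+\eta_t\ge(t+1)\eta_t$. Summation by parts and $e_J\ge0$ give
$$\sum_{t<J}(t+1)\ell_t^2\le2\sum_{t<J}S_t(e_t-e_{t+1})\le2\sum_{t<J}\eta_te_t .$$
By Cauchy–Schwarz,
$$R^2\le\Big(\sum_{t<J}\ell_t\Big)^2\le\sum_{t<J}\frac1{t+1}\cdot\sum_{t<J}(t+1)\ell_t^2\le(1+\log T)(\|a_0\|^2+6\delta T),$$
a contradiction. ∎

### A.2. The hard subspace

**Lemma A.2.** *There is $c_0=c_0(d)>0$ with the following property. For $0<r\le1$ and an integer $1\le k\le c_0rK$, there is a subspace $V$ of dimension at least $0.99N$, depending only on $X,r,k$, such that*
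$$|\langle g,y\rangle|\le2\beta^{-k}\sup_{\|\operatorname{Im}z\|\le\beta r}|g(z)|$$
*for every entire $g$ on $\mathbb C^{d+1}$, every $\beta\ge2$ and every $y\in V$ with $\|y\|_N\le1$.*

*Proof.* Partition $S^d$ into at most $Cr^{-d}$ cells, each within distance $r$ of a real centre. For $r=1$ use a single cell with centre $0$.

Let $V$ consist of the signals whose restriction to each cell is orthogonal to all polynomials of degree less than $k$. On $S^d$ these polynomials span a space of dimension at most $Ck^d$. So $V$ has codimension at most $C(k/r)^d$, which is at most $N/100$ for small $c_0$.

Let $M$ be the supremum in the statement, and let $x$ lie in a cell with centre $p$. The function $\zeta\mapsto g(p+\zeta(x-p))$ is bounded by $M$ on $|\zeta|\le\beta$. Its $j$th Taylor coefficient is a polynomial of degree at most $j$ in $x$, and has modulus at most $M\beta^{-j}$. So on each cell $g$ is within $2M\beta^{-k}$ of a polynomial of degree less than $k$. Pairing with $y$ proves the claim. ∎

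### A.3. Networks near initialization

For complex $u$,
$$|\phi(u)|\le e^{\omega|\operatorname{Im}u|}\ \ \text{(sine, sinc)},\qquad|\phi(u)|\le e^{\omega^2|\operatorname{Im}u|^2/2}\ \ \text{(Gaussian)}.\tag{A.1}$$
Cauchy's estimate gives $|\phi'|\le8\omega$ on the strip $|\operatorname{Im}u|\le1/\omega$. As $\phi$ is real on the real axis,
$$|\operatorname{Im}\phi(u)|\le8\omega|\operatorname{Im}u|\qquad\text{on that strip}.\tag{A.2}$$

Since $n\to\infty$, Gaussian concentration and a union bound give the following w.h.p. under any standard initialization:
$$\|a_0\|\le2,\qquad\text{every row of }W^0_{L-1}\text{ has norm at most }4\sqrt{\log n}.\tag{A.3}$$
Under Initialization 1 we also have $\|a_0\|^2\le3/\sqrt n$ w.h.p.

For the inner layers, $\mathbb E\|W_1^0\|\le3\sqrt m$ and $\mathbb E\|W_l^0\|\le3$ for $2\le l\le L-2$. By independence and Markov's inequality, $\prod_{l\le L-2}(1+\|W_l^0\|)\le4^L\sqrt m\log N$ w.h.p. On $\mathcal B(R)$ we have $1+\|W_l\|\le(1+\|W_l^0\|)(1+R_l)$, where $R_l=\|W_l-W_l^0\|$ and $\sum R_l^2\le R^2$. Thus w.h.p., throughout $\mathcal B(R)$,
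$$\prod_{l=1}^{L-2}8\omega(1+\|W_l\|)\le\Lambda:=32^L\sqrt m\,(\log N)\,\omega^{L-2}\min\big\{(1+R)^{L-2},\,e^{R\sqrt L}\big\}.\tag{A.4}$$
For $L=2$ the product is empty and we set $\Lambda=1$.

**Proposition A.3.** *Let $s\ge\log n$ and $1\le R\le3\sqrt s$, and suppose that $(1+s)\|a_0\|^2\le R^2/2$ w.h.p. Let $\tau=1/\omega$. For sine and sinc one may instead take $\tau=\min\{1,\sqrt s/\omega\}$. There is $C_1=C_1(d)$ such that the field is $e^s$-hard whenever*
$$C_1s\Lambda\le\tau K.\tag{A.5}$$

By (A.3), the choice $R=3\sqrt s$ is always allowed.

*Proof.* Let $\theta\in\mathcal B(R)$ and $\|\operatorname{Im}z\|\le\tau/\Lambda$. Write $\Lambda_l\le\Lambda$ for the product of the first $l$ factors in (A.4). We claim that $\|\operatorname{Im}h_l\|\le\Lambda_l\tau/\Lambda$ for $0\le l\le L-2$.

The claim holds for $l=0$. If it holds for $l-1$, the imaginary part of the preactivation in layer $l$ has norm at most $\Lambda_l\tau/(8\omega\Lambda)\le1/\omega$. Then (A.2) gives the claim for $l$.

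The rows of $W_{L-1}$ have norm at most $7\sqrt s$. Each preactivation of the last hidden layer therefore has imaginary part at most $7\sqrt s\,\tau$ in modulus. By (A.1), each entry of $h_{L-1}$ has modulus at most $e^{25s}$. Since $s\to\infty$, we also have $\sqrt{n+1}\,\|a\|\le e^s$. Hence $|f_\theta(z)|\le e^{26s}$.

Apply lemma A.2 with $\beta=e$, $r=\tau/(e\Lambda)$ and $k=\lceil28s\rceil$, as (A.5) permits. This gives $|\langle f_\theta,y\rangle|\le\delta:=2e^{-2s}$ on $\mathcal B(R)$. For $T=e^s$ we have $6(1+s)\delta T\to0$, so lemma A.1 applies. Since $\delta\to0$, training stalls. ∎

### A.4. Shallow networks

*Proof of thm. 4.2.* Put $s=cE$ and $R=3\sqrt s$. For the Gaussian, (A.5) holds when $c\le1/C_1$, and we are done.

For sine and sinc, use lemma A.2 with $r=1$ and $k=\lfloor c_0K\rfloor$. Suppose that every row $w$ of $W_1$ satisfies $\omega\|w\|\le B\le k/e$. Taking $\beta=k/B$ and using (A.1) gives
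$$|\langle f_\theta,y\rangle|\le2\sqrt{n+1}\,\|a\|\,(eB/k)^k.\tag{A.6}$$
On $\mathcal B(R)$ the rows satisfy $\omega\|w\|\le B:=7\omega\sqrt s$. Put $q=K/\omega^2$. Since $\log(1+q)\le q/\sqrt{1+q}$, for small $c$ we have
$$(eB/k)^2\le Cc\,\frac{\log(1+q)}q\le(1+q)^{-1/2}.$$
In particular $B\le k/e$. So (A.6) is at most $2\exp(s-\frac k4\log(1+q))$, which is at most $2e^{-2s}$ when $c\le c_0/24$. Lemma A.1 applies with $T=e^s$, as in proposition A.3. ∎

To obtain the bound on $\sigma_0$ in sec. 4.3, let $F\in\mathbb R^{N\times n}$ be the initial feature matrix. Varying only $a$ in the bound just proved gives $\|F^\top y\|\le2Ne^{-2s}$ for $y\in V$ with $\|y\|_N=1$. Hence $\sigma_0\le2\sqrt Ne^{-2s}$.

*Proof of thm. 4.8.* Take $R=1$, $s=c\min\{K,\sqrt N\}$ and $k=\lfloor c_0K\rfloor$. On $\mathcal B(1)$ we have $\|a\|\le2$. For small $c$, (A.6) holds there with
$$B=5\omega\sqrt{\log n}\le5\sqrt c\,K\le k/e^2 .$$
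Since $\log n\le cK$, this gives $|\langle f_\theta,y\rangle|\le4\sqrt{n+1}\,e^{-k}\le e^{-2s}$ for small $c$. Finally $\|a_0\|^2\le3/\sqrt N$, and $(1+s)(3/\sqrt N+6e^{-s})<1$ when $c\le1/4$. Apply lemma A.1 with $T=e^s$. ∎

### A.5. Deep networks

*Proof of thm. 4.5.* Use proposition A.3 with $R=3\sqrt s$ and $\tau=1/\omega$.

In part 1, take $s=\log T$. By (A.4), $\Lambda\le N^{o(1)}(\omega\sqrt s)^{L-2}$. So (A.5) follows from $N^{o(1)}s^{L/2}\le K/\omega^{L-1}$, which holds by the choice of $T$.

In part 2, take $s=A\log N$. For small $c$ we have $\Lambda\le N^{o(1)}(32\omega)^Le^{3\sqrt{sL}}\le\sqrt K$, and (A.5) holds again. ∎

*Proof of thm. 4.10.* Let $s=N^{-\varepsilon}E_L$ and $K_L=K/\omega^{L-2}$. Since $s=o(N)$ and $\|a_0\|^2\le3/N$, we may take $R=1$. Then $\Lambda=N^{o(1)}\omega^{L-2}$, and (A.5) becomes $N^{o(1)}s\le\tau K_L$.

For the Gaussian this holds with $\tau=1/\omega$. For sine and sinc it holds with $\tau=\min\{1,\sqrt s/\omega\}$, because $s\le N^{-\varepsilon}K_L\log(1+K)$ and $\sqrt s\le N^{-\varepsilon/2}K_L/\omega$. ∎

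*Proof of thm. 4.11.* If $\omega\le K^{1/L}$, then $E_L\ge K^{1/L}$. Apply thm. 4.10 with small $\varepsilon$, and take for $y$ a vertex of $V\cap[-1,1]^N$.

Now let $\omega>K^{1/L}$. Put $s=\log T\le\omega$ and $\gamma=1/(m\log N)$. By pigeonhole, some cap of radius $\gamma/(4\log N)$ contains $N^{1-o(1)}$ inputs. Call its centre $x_*$. Let $y$ take equally many values $+1$ and $-1$ on these inputs, omitting one input if necessary, and let $y$ vanish elsewhere.

W.h.p. all $m$ rows $w$ of $W_1^0$ satisfy $\|w\|\le\log N$ and $|w\cdot x_*|\ge\gamma$. The second condition fails with probability $O(m\gamma)=o(1)$. For $\theta\in\mathcal B(\gamma/4)$ and $x$ in the cap, every first-layer preactivation then has modulus at least $\gamma-\gamma/4-\sqrt2\gamma/4\ge\gamma/4$. Hence
$$\|h_1(x)\|\le\sqrt m\,e^{-\omega^2\gamma^2/32}\le e^{-4\omega},$$
where we used $\omega\gamma^2\to\infty$.

W.h.p., throughout this ball, $\|a\|\le1$, $\|W_{L-1}\|\le3\sqrt n$, and the other weight matrices have norm at most $N$. The map from $h_1$ to the output is therefore Lipschitz with constant $3\sqrt n\,(\omega N)^L\le e^{2\omega}$. So on the cap, $f_\theta$ is within $e^{-2\omega}\le e^{-2s}$ of a constant.

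Since $y$ sums to zero, $|\langle f_\theta,y\rangle|\le e^{-2s}$. Moreover $(1+s)(3/N+6e^{-s})<\gamma^2/16$ and $e^{-2s}=o(\|y\|_N^2)$. Lemma A.1 completes the proof. ∎

## B. Proofs of the upper bounds

In this section $L$ is fixed, $1\le\omega\le K$, and the initialization is LeCun's or Initialization 1. Conditionally on the inner layers, define
$$H_{ij}=\mathbb E_w\big[\phi(w\cdot h_{L-2}(x_i))\,\phi(w\cdot h_{L-2}(x_j))\big],\qquad w\sim\mathcal N(0,I/n_{L-2}).$$

### B.1. From conditioning to convergence

The next argument is standard [2, 3]. We include it to track the dependence on $\omega$ and $n$.

**Proposition B.1.** *Suppose that $\lambda_{\min}(H)\ge\lambda$ w.h.p., where $0<\lambda\le1$, and put $M=N/\lambda$. There is $C$ such that the field is $M^C$-easy for all $n\ge M^C$.*

*Proof.* Let $F(\theta)$ be the matrix with rows $h_{L-1}(x_i)$. For $n\ge M^3$, Hoeffding's inequality shows that w.h.p. all entries of $F(\theta_0)F(\theta_0)^\top/n-H$ have modulus at most $1/(2M)$. Hence $\sigma_{\min}(F(\theta_0))^2\ge n\lambda/2$.

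W.h.p. we also have $\|a_0\|\le2$, $\|W^0_{L-1}\|\le2\sqrt n$, $\|W_l^0\|\le N$ for $l\le L-2$, and $|f_{\theta_0}(x_i)|\le N$ for all $i$. In particular $\mathcal L(\theta_0)\le2N^2$.

On the real line, $|\phi|\le1$, $|\phi'|\le\omega$ and $|\phi''|\le\omega^2$. The chain rule therefore gives $P=N^{O(1)}$ such that, on $\mathcal B(1)$,
$$\|D_\theta h_{L-1}(x_i)\|\le P\sqrt n,\qquad\|\nabla f_\theta(x_i)\|\le P\sqrt n,\qquad\|\nabla^2f_\theta(x_i)\|\le Pn .$$

Put $r=12M^{3/2}/\sqrt n$, so that $2r\le1$ for large $C$. On $\mathcal B(2r)$, both $\|F(\theta)-F(\theta_0)\|$ and the residuals are at most $M^{O(1)}$, uniformly in $n$. For large $C$ this gives $\sigma_{\min}(F(\theta))^2\ge n\lambda/8$. So on this ball, for some constant $C'$,
$$\|\nabla\mathcal L\|^2\ge\mu\mathcal L\ \text{ with }\mu=\frac n{4M},\qquad\|\nabla\mathcal L\|\le M^{C'}\sqrt n,\qquad\|\nabla^2\mathcal L\|\le M^{C'}n .$$

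Take $\eta=1/(M^{C'}n)$. A step from $\mathcal B(r)$ has length at most $1/\sqrt n\le r$, so it stays in $\mathcal B(2r)$ and is stable. It satisfies
$$\sqrt{\mathcal L(\theta_t)}-\sqrt{\mathcal L(\theta_{t+1})}\ge\frac{\eta\|g_t\|^2}{4\sqrt{\mathcal L(\theta_t)}}\ge\frac{\sqrt\mu}4\,\eta\|g_t\| .$$
Summing bounds the distance travelled by $4\sqrt{2N^2/\mu}\le r$. By induction the run stays in $\mathcal B(r)$. Each step multiplies the loss by at most $1-\eta\mu/2=1-1/(8M^{C'+1})$. ∎

### B.2. Gaussian Gram matrices

Let $z_1,\dots,z_{2N}$ lie in the unit ball of $\mathbb R^D$, with Gram matrix $G$. The entrywise powers $G^{\circ k}$ are positive semidefinite, and
$$\Gamma_v:=\big(e^{-v\|z_i-z_j\|^2/2}\big)_{ij}=U_v\Big(\sum_{k\ge0}\frac{v^k}{k!}G^{\circ k}\Big)U_v,\qquad U_v=\operatorname{diag}\big(e^{-v\|z_i\|^2/2}\big).$$
Let $\tilde\Gamma_v$ be the same expression with the sum restricted to $k\le10v$. Part 1 of the next lemma is a form of the classical bound in [10].

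**Lemma B.2.** *Suppose that the off-diagonal entries in each row of $\Gamma_{v_0}$ sum to at most $\frac12$, and that $\kappa:=\sqrt{Dv_0}\ge\log N$. Then:*

1. *$\lambda_{\min}(\Gamma_v)\ge\frac12e^{-3\kappa^2/v}$ for all $v>0$;*
2. *$\lambda_{\min}(\tilde\Gamma_v)\ge\frac14e^{-3\kappa^2/v}$ for $v\ge\kappa$;*
3. *$\lambda_{\min}(\Gamma_v)\ge\frac14\exp(-16\kappa\log(1+\kappa/v))$ for all $v>0$.*

*Proof.* Fix a unit vector $\alpha$ and let $Q(v)=\alpha^\top\Gamma_v\alpha$. For $v\ge v_0$, Gershgorin's theorem gives $\frac12\le Q(v)\le\frac32$. By Hölder's inequality, the function
$$\Phi(t)=\log\int_{\mathbb R^D}\Big|\sum_j\alpha_je^{i\xi\cdot z_j}\Big|^2e^{-t\|\xi\|^2/2}\,d\xi=\log Q(1/t)+\tfrac D2\log(2\pi/t)$$
is convex. From $t=1/(2v_0)$ to $t=1/v_0$ it drops by at most $\log3+\frac D2\log2\le\frac32D$. Its slope beyond $1/v_0$ is therefore at least $-3\kappa^2$. This gives $Q(v)\ge Q(v_0)e^{-3\kappa^2/v}$ for $v\le v_0$, and proves part 1.

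For $v\ge\kappa$,
$$\|\Gamma_v-\tilde\Gamma_v\|\le2N\sum_{k>10v}(ev/k)^k\le4Ne^{-10v}\le\tfrac14e^{-3\kappa^2/v},$$
which proves part 2.

Part 3 follows from part 1 when $v\ge\kappa$. For $v<\kappa$, compare the coefficients with $k\le10\kappa$ to those of $\tilde\Gamma_\kappa$, and use $U_\kappa\preceq I$ and $U_v^2\succeq e^{-\kappa}I$. This gives $\lambda_{\min}(\Gamma_v)\ge\frac14e^{-4\kappa}(v/\kappa)^{10\kappa}$, which suffices. ∎

### B.3. Shallow networks

*Proof of thm. 4.3.* Apply lemma B.2 to the points $\pm x_i$. By separation and volume comparison, the off-diagonal row sums of $\Gamma_v$ are at most $C\sum_{j\ge1}j^{d+1}e^{-vb^2j^2/(2K^2)}$. We may therefore take $\kappa=\Theta(K)$.

Write $G_X=(x_i\cdot x_j)$ and $\pi_k(v)=e^{-v}v^k/k!$. Below, $k$ runs over odd integers for sine and over even integers otherwise. Testing part 2 of the lemma on vectors $(\alpha,\pm\alpha)$ gives
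$$\sum_{k\le10v}\pi_k(v)\,G_X^{\circ k}\succeq\tfrac18e^{-3\kappa^2/v}I\qquad(v\ge\kappa).\tag{B.1}$$

Let $Z$ be standard normal, and let $\mu_k$ be the coefficients of $\phi(Z/\sqrt{d+1})$ in the orthonormal Hermite basis. Then $H=\sum_k\mu_k^2G_X^{\circ k}$. The $k$th coefficient of $e^{i\beta Z}$ is $(i\beta)^ke^{-\beta^2/2}/\sqrt{k!}$. Put $\nu=\omega^2/(d+1)$.

*Sine and sinc.* For sine, $\mu_k^2=\pi_k(\nu)$. For sinc, the representation $\int_0^1\cos(t\sqrt\nu Z)\,dt$ gives $|\mu_k|\ge\sqrt{\pi_k(\nu)}\int_0^1t^k\,dt$. Take $v=\max\{\nu,\kappa\}$. In both cases,
$$\mu_k^2\ge(10v+1)^{-2}(\nu/v)^{10v}\,\pi_k(v)\qquad(k\le10v).$$
Moreover $3\kappa^2/v+10v\log(v/\nu)\le C\kappa\log(1+\kappa/\nu)\le CE$.

*Gaussian.* Here $e^{-\nu Z^2/2}=\mathbb E_\beta\cos(\beta Z)$ with $\beta\sim\mathcal N(0,\nu)$. Hence
$$\mu_k^2=\frac1{1+\nu}\Big(\frac\nu{1+\nu}\Big)^k\frac{(k-1)!!}{k!!}\ge\frac{e^{-k/\nu}}{(1+\nu)(k+1)} .$$
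Take $v=\kappa\omega$ and use $\pi_k(v)\le1$. The exponent is now $3\kappa^2/v+10v/\nu\le CK/\omega=CE$.

In every case (B.1) gives $\lambda_{\min}(H)\ge N^{-C}e^{-CE}$. Proposition B.1 completes the proof. ∎

### B.4. Deep sine networks

*Proof of thm. 4.6.* For distinct $x,x'\in\{\pm x_i\}$, let $\Delta_l=\|h_l(x)-h_l(x')\|/\sqrt{n_l}$ at initialization. Condition on the layers before an inner layer $l$. The coordinates of $h_l(x)-h_l(x')$ are then independent and have the form $2\cos S\sin S'$. Here $S$ and $S'$ are centred Gaussians, and $S'$ has standard deviation $\sigma=\omega\Delta_{l-1}/2$.

Since $\mathbb E\cos^2S\ge\frac12$, we have $\mathbb P(|\cos S|\ge\frac12)\ge\frac13$. The density of $S'$ modulo $\pi$ is at most $C(1+1/\sigma)$. So $\mathbb P(|\sin S'|\le c\min\{1,\sigma\})\le\frac1{12}$ for small $c$. Each coordinate thus has modulus at least $c\min\{1,\sigma\}$ with probability at least $\frac14$.

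By Hoeffding's inequality, at least $m/8$ coordinates do so, except with probability $e^{-m/32}\le N^{-3}$. A union bound over pairs and layers gives, w.h.p., $\Delta_l\ge c\min\{1,\omega\Delta_{l-1}\}$ for all pairs and all $l\le L-2$.

The inner map is odd at initialization, because the biases are zero. Put $z_i=h_{L-2}(x_i)/\sqrt m$ and $K_L=K/\omega^{L-2}$. The $2N$ points $\pm z_i$ lie in the unit ball of $\mathbb R^m$, at mutual distance at least $\Delta=c\min\{1,1/K_L\}$. Lemma B.2 applies with $v_0=2\log(4N)/\Delta^2$, and
$$\log N\le\kappa\le N^{o(1)}\max\{1,K_L\}.$$

For sine,
$$H_{ij}=\tfrac12\big(e^{-\omega^2\|z_i-z_j\|^2/2}-e^{-\omega^2\|z_i+z_j\|^2/2}\big).$$
Testing $\Gamma_{\omega^2}$ on vectors $(\alpha,-\alpha)$ and using part 3 of the lemma gives $\lambda_{\min}(H)\ge\frac18e^{-16E(\kappa,\omega)}$.

If $K_L\ge1$, then $E(\kappa,\omega)\le N^{o(1)}E_L$, since $E(tK_L,\omega)\le t^2E(K_L,\omega)$ for $t\ge1$. If $K_L<1$, then $\omega>K^{1/(L-2)}$ and $E(\kappa,\omega)\le\kappa^2/\omega^2\le1$. In both cases $\lambda_{\min}(H)\ge c\exp(-N^{\varepsilon/2}E_L)$, and proposition B.1 completes the proof. ∎
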